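\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\De}{De}

\title{A Short Proof of the Mediation Formula under Sample Selection Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mediation effects are often estimated from a sample that does not represent the target population. Khan et al.\ (2025) gave graphical conditions under which reweighting the mediation formula recovers natural and path-specific effects from such a sample. We give one short proof of both results, under the original hypotheses. The idea is to replace each mediator and the outcome by a record of its inputs other than exposures and mediators. One application of the global Markov property shows that these records are independent of selection given the externally measured covariates, and behave as independent errors within each covariate stratum of the sample. The formulas then follow from the chain rule. Neither the do-calculus nor an earlier adjustment theorem is used.
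\end{abstract}

\noindent\textbf{Keywords:} Causal Inference, Mediation Analysis, Path-Specific Effects, Selection Bias

\section{Introduction}

Mediation analysis asks how much of the effect of an exposure on an outcome travels through specified intermediate variables. In clinical data the mediators and the outcome are often recorded only for patients who complete some process, and these patients may differ from those who began it. \citet{khan2025} met this problem in a study of listing for liver transplantation. Their main theorem (their Theorem 2) gives graphical conditions under which a \emph{selected mediation formula} identifies natural direct and indirect effects in the target population. Their Theorem 3 extends it to path-specific effects.

Their proof, the only one we know of, has four parts. They transfer the adjustment criterion of \citet{correa2018} to an extended graph, invoke the adjustment theorem of that paper, establish eight auxiliary m-separations, and carry out a separate do-calculus derivation for each theorem.

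Without selection, another route is well established: derive independences among potential outcomes and then calculate. \citet{pearl2001} and \citet{imai2010} obtained the mediation formula from such independences. \citet{shpitser2010} derived conditional ignorability from their adjustment criterion by analyzing paths in a twin network, and \citet{shpitser2011} gave the corresponding criterion for natural effects; see \citet{steen2018} for a review. These are the closest precedents for our argument. Under selection, total effects have been treated with single world intervention graphs \citep{mathur2025} and in models with cycles \citep{forre2019}.

Our contribution is a proof of both theorems of \citet{khan2025} from one elementary fact about paths and one auxiliary structural model. The only graphical result it cites is the global Markov property. The auxiliary model combines two familiar devices: the response-function variables of \citet{balke1994}, and the removal of outgoing edges as in the node splitting of \citet{richardson2013}. It contains the observed exposure, covariates and selection indicator, and it determines all the potential outcomes we need. Its graph is a subgraph of every proper backdoor graph in the hypotheses, so all the required independences can be read from it at once.

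\section{Background}

\subsection{Graphical Models and Potential Outcomes}

Let $G$ be an acyclic directed mixed graph (ADMG). We write $\Pa$ for parents and $\De$ for descendants, and count each vertex among its own ancestors and descendants. An interior vertex of a path is a collider if both adjacent edges have an arrowhead at it. A path is \emph{open} given a set $L$ if its non-colliders lie outside $L$ and its colliders are ancestors of $L$. For disjoint sets $A,B,L$, the m-separation $(A\perp B\mid L)_G$ means that no path from $A$ to $B$ is open given $L$. Deleting edges preserves m-separations.

\begin{definition}
\textbf{Structural Model}. A structural model for $G$ has one equation $V=f_V(\Pa(V),\epsilon_V)$ for each vertex $V$. The errors $\epsilon_V$ are subvectors of one finite family of independent random variables, and the errors of distinct vertices $V,W$ overlap only if $V\leftrightarrow W$.
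\end{definition}

This is the nonparametric structural equation model with independent errors (NPSEM-IE), with any hidden variables substituted out. It satisfies the \emph{global Markov property}: if $(A\perp B\mid L)_G$, then $A$ and $B$ are conditionally independent given $L$ \citep{lauritzen1990,richardson2003}.

Let $X$, $M$ and $Y$ be disjoint sets of exposures, mediators and outcomes. For $V\notin X$, the potential outcome $V(x,m)$ is defined recursively by evaluating $f_V$ with the parents in $X\cup M$ at their values in $(x,m)$ and every other parent $W$ at $W(x,m)$. Thus $V(x,m)$ involves only the values assigned to proper ancestors of $V$, and $V=V(X,M)$. Arguments that are not involved may be omitted, as in $M(x)$ for a single mediator. Natural direct and indirect effects are contrasts of the means $E[Y(x,M(x'))]$.

A \emph{proper causal path} from $X$ to $Y$ is a directed path that meets $X$ only at its first vertex. Throughout,
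\[
D=\{V\notin X : V \text{ lies on a proper causal path from } X \text{ to } Y\}.
\]
Given a set $\pi$ of proper causal paths, let the first edge of each path in $\pi$ carry the exposure value from $x$, and let the first edge of every other proper causal path carry the value from $x'$. The assignment is \emph{edge consistent} if no edge receives two values. In that case $Y(\pi,x,x')$ is the outcome obtained by solving the equations with these values passed along these edges \citep{avin2005,shpitser2016}.

\subsection{Adjustment for Confounding and Selection}

The graph also contains a binary vertex $S$, with $S=1$ for sampled units, and a set $Z$ of covariates. The sets $X$, $Y$, $Z$ and $\{S\}$ are disjoint. The distribution of a subset $Z^T\subseteq Z$ is known in the target population.

\begin{definition}
\textbf{Proper Backdoor Graph}. For a set $A$ disjoint from $Y$, the graph $G^{pbd}_{A,Y}$ is $G$ without the first edges of the proper causal paths from $A$ to $Y$.
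\end{definition}

\begin{definition}
\textbf{Generalized Adjustment Criterion} \citep{correa2018}. The pair $(Z,Z^T)$ is admissible relative to $X,Y$ if
\begin{itemize}
\item[(G1)] no element of $Z$ is a descendant of $D$ once the edges into $X$ are deleted;
\item[(G2)] $(X\perp Y\mid Z,S)$ holds in $G^{pbd}_{X,Y}$;
\item[(G3)] $(S\perp Y\mid Z^T)$ holds in $G^{pbd}_{X,Y}$.
\end{itemize}
\end{definition}

The criterion allows $Z$ and $S$ to be affected by the exposure. The formulas below average over $Z$ with the weights
\[
w(z)=p(z\setminus z^T\mid z^T,S=1)\;p(z^T).
\]
As usual, each formula presupposes positivity: reading its factors in causal order from $p(z^T)$ onward, each conditioning event has positive probability whenever the earlier factors are nonzero. Expectations are assumed to exist. We use discrete notation, and explain the reading for continuous variables at the end of the appendix.

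\section{Identification of Mediation Effects under Selection Bias}

\subsection{Extended Graphs and Structural Models}

\citet{khan2025} state their results for the NPSEM-IE and for the extended graph model \citep{robins2010,malinsky2019}. In the latter, deterministic copies of the exposures are inserted on the edges from $X$ into $D$, and the target is the law of $Y$ under an intervention on the copies. No cross-world independence is assumed.

It suffices to treat structural models, by a standard representation \citep{druzdzel1993}. In the extended model, the observed and interventional laws are determined through the g-formula by the conditional distribution of each variable, hidden or observed, given its parents. Realize each such distribution as a function of the parents and a fresh uniform variable, keeping the copies deterministic. Substituting out the hidden variables and the copies gives a structural model for $G$. It has the same observed law, and its $Y(\pi,x,x')$ has the target interventional law. An identity between these laws that holds in all structural models therefore holds in the extended model too.

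\subsection{Selected Mediation Formula}

The following are Theorems 2 and 3 of \citet{khan2025}. In the first they take $M$ to be a child of $X$ and a parent of $Y$, which implies $M\in D\setminus Y$.

\begin{theorem}\label{thm:med}
Let $M\in D\setminus Y$ be a single mediator. Suppose that
\begin{itemize}
\item[1.] $(Z,Z^T)$ is admissible relative to $X,Y$, and
\item[2.] $(M\perp Y\mid Z,S)$ holds in $G^{pbd}_{(X,M),Y}$.
\end{itemize}
Then
\begin{equation}\label{eq:med}
E[Y(x,M(x'))]=\sum_{z,m}E[Y\mid x,m,z,S=1]\;p(m\mid x',z,S=1)\;w(z).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:pse}
Let $M=\{M_1,\dots,M_k\}=D\setminus Y$, listed in topological order, and let $Y(\pi,x,x')$ be edge consistent. Suppose that
\begin{itemize}
\item[1.] $(Z,Z^T)$ is admissible relative to $X,Y$, and
\item[2.] $(M_i\perp Y\mid Z,S)$ holds in $G^{pbd}_{(X,M_i),Y}$ for every $i$.
\end{itemize}
Then
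\begin{equation}\label{eq:pse}
\begin{aligned}
p(Y(\pi,x,x')=y)=\sum_{z,m}\;&p(y\mid x^\pi_Y,m,z,S=1)\\
&\times\Big[\prod_{i=1}^k p(m_i\mid x^\pi_i,m_{\Pa(M_i)},z,S=1)\Big]\;w(z).
\end{aligned}
\end{equation}
Here $m_{\Pa(M_i)}$ is the value of $M\cap\Pa(M_i)$ in $m$, and $x^\pi_i$ gives each vertex of $X\cap\Pa(M_i)$ the value carried by its edge into $M_i$. The value $x^\pi_Y$ is defined likewise.\footnote{If $Y$ has several components, the formula presupposes that the edges from any one exposure into $Y$ carry the same value. \citet{khan2025} accordingly use a single extended node for $Y$.}
\end{theorem}

The proof is in the appendix. It writes each mediator and the outcome as a function of the exposure, the earlier mediators, and a record $U_i$ of its remaining inputs. Within a stratum $(Z=z,S=1)$, the records are independent of each other and of $X$. Each variable therefore has the same conditional law whether its exposure and mediator inputs are observed or assigned, which gives the product of conditional distributions. The records are also independent of $S$ given $Z^T$, which gives the weights.

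The same proof establishes a slightly stronger statement.

\begin{corollary}\label{cor:weak}
In condition 2 of Theorem \ref{thm:pse}, the graph $G^{pbd}_{(X,M_i),Y}$ may be replaced by its subgraph obtained from $G$ by deleting all directed edges from $X\cup\{M_1,\dots,M_i\}$ into $D$.
\end{corollary}

\section{Example: Two Sequential Mediators}

Consider the graph $G$ in Figure \ref{fig:example}, with $Z=Z^T=\{C\}$. The records are $U_1=(\epsilon_{M_1},C)$, $U_2=(\epsilon_{M_2},C)$ and $U_3=(\epsilon_Y,C)$. Together with $C$, $X$ and $S$ they form a structural model for the graph $H$ on the right, where the independences just described are evident.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=latex,thick,
  v/.style={circle,draw,minimum size=8mm,inner sep=0pt,font=\small}]
\node[v] (X) at (0,0) {$X$};
\node[v] (A) at (1.7,0) {$M_1$};
\node[v] (B) at (3.4,0) {$M_2$};
\node[v] (Y) at (5.1,0) {$Y$};
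\node[v] (C) at (2.55,1.7) {$C$};
\node[v,dotted] (S) at (0.6,1.7) {$S$};
\draw (C)--(S); \draw (C)--(X); \draw (C)--(A); \draw (C)--(B); \draw (C)--(Y);
\draw (X)--(A); \draw (A)--(B); \draw (B)--(Y);
\draw (X) to[bend right=35] (B);
\draw (A) to[bend right=35] (Y);
\draw (X) to[bend right=45] (Y);
\begin{scope}[xshift=7.5cm]
\node[v] (X2) at (0,0) {$X$};
\node[v] (A2) at (1.7,0) {$U_1$};
\node[v] (B2) at (3.4,0) {$U_2$};
\node[v] (Y2) at (5.1,0) {$U_3$};
\node[v] (C2) at (2.55,1.7) {$C$};
\node[v,dotted] (S2) at (0.6,1.7) {$S$};
\draw (C2)--(S2); \draw (C2)--(X2); \draw (C2)--(A2); \draw (C2)--(B2); \draw (C2)--(Y2);
\end{scope}
\end{tikzpicture}
\caption{A mediation model $G$ (left) and the graph $H$ of its records (right).}
\label{fig:example}
\end{figure}

The example also shows that Corollary \ref{cor:weak} covers more graphs than Theorem \ref{thm:pse}. The path $M_2\leftarrow M_1\rightarrow Y$ is open in $G^{pbd}_{(X,M_2),Y}$, so condition 2 fails, as it does in Figure 3(a) of \citet{khan2025}. In the $i$th graph of the corollary, the only neighbor of $M_i$ is $C$, so (\ref{eq:pse}) still holds.

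\section{Conclusion}

The selected mediation formula and its path-specific version hold for the same reason. Under the graphical conditions, each covariate stratum of the sample is a mediation model with independent errors, and selection does not alter the law of those errors given $Z^T$. The conditions are only claimed to be sufficient, and we have not addressed identification by formulas other than adjustment.

\appendix

\section{Appendix}

We treat both theorems together. Let $M=\{M_1,\dots,M_k\}$ be any subset of $D\setminus Y$, in topological order. Put $M_{k+1}=Y$ and $M_{<i}=(M_1,\dots,M_{i-1})$. Write $G_0=G^{pbd}_{X,Y}$ and $G_i=G^{pbd}_{(X,M_i),Y}$ for $1\le i\le k$. We assume (G1)--(G3) and $(M_i\perp Y\mid Z,S)_{G_i}$ for $1\le i\le k$.

A vertex belongs to $D$ exactly when it is a descendant of $X$ and has a directed path to $Y$, possibly of length zero, that avoids $X$. Hence:
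\begin{itemize}
\item[(D1)] Every vertex of $D$ has a directed path to $Y$ inside $D$.
\item[(D2)] A vertex outside $X$ that belongs to $Y$ or has a child in $D$ lies in $D$ or outside $\De(X)$.
\item[(D3)] Every edge of $G$ missing from $G_i$ points from $X\cup\{M_1,\dots,M_i\}$ into $D$ $(0\le i\le k)$.
\end{itemize}

\subsection{Lemmas}

The first lemma is a standard splicing argument; compare \citet[Lemma 2]{shpitser2010}.

\begin{lemma}\label{lem:splice}
In any ADMG, if $(A\perp Y\mid L)$ holds and $W$ has a directed path to $Y$ that avoids $A\cup L$, then $(A\perp W\mid L)$ holds.
\end{lemma}

\noindent\textbf{Proof: }
Suppose that a path from $A$ to $W$ is open. Follow it until it first meets the directed path, and then follow the directed path to $Y$. Interior vertices before the junction keep their status, and those from the junction onward are non-colliders outside $L$. This is an open path from $A$ to $Y$, a contradiction. \hfill$\square$

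\begin{lemma}\label{lem:records}
There are random vectors $U_1,\dots,U_{k+1}$ such that
\begin{itemize}
\item[(a)] $X,U_1,\dots,U_{k+1}$ are mutually independent given $(Z,S)$;
\item[(b)] $(U_1,\dots,U_{k+1})$ is independent of $S$ given $Z^T$;
\item[(c)] $M_i(x,m_{<i})$ is a function of $(x,m_{<i},U_i)$ for $1\le i\le k+1$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof: }
The paths in (D1) avoid $X$, so they lie in $G_0$. They avoid $Z$ by (G1), and hence avoid $S$ by (G3). Such a path starting at $M_j$ with $j>i$ also avoids $M_1,\dots,M_i$, so it lies in $G_i$ by (D3). Lemma \ref{lem:splice} therefore turns the assumed separations into
\begin{equation}\label{eq:sep}
\begin{gathered}
(X\perp D\cup Y\mid Z,S)_{G_0},\qquad (S\perp D\cup Y\mid Z^T)_{G_0},\\
(M_i\perp M_{i+1},\dots,M_{k+1}\mid Z,S)_{G_i}\quad(1\le i\le k).
\end{gathered}
\end{equation}
It follows that $\De(D)$ is disjoint from $X\cup Z\cup\{S\}$. Indeed, a shortest directed path from $D$ to this set would meet the set only at its last vertex, and so would lie in $G_0$. According as it ended in $Z$, in $X$ or at $S$, it would violate (G1), the first separation in (\ref{eq:sep}), or the second.

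Now let each descendant of $D$ record its inputs other than exposures and mediators. That is, define in topological order
\[
\widetilde V=
\begin{cases}
\big(\epsilon_V,\ (\widetilde W: W\in\Pa(V)\setminus(X\cup M))\big) & \text{if } V\in\De(D),\\
V & \text{otherwise,}
\end{cases}
\]
and put $U_i=\widetilde{M}_i$, componentwise for $M_{k+1}=Y$. Vertices outside $\De(D)$ have no parents in $\De(D)$, so they keep their equations. The $\widetilde V$ thus form a structural model for the graph $H$ obtained from $G$ by deleting the directed edges from $X\cup M$ into $\De(D)$. In this model $X$, $Z$ and $S$ are the original variables.

By (D3), $H$ is a subgraph of every $G_i$, so all of (\ref{eq:sep}) holds in $H$. Apply the global Markov property. The second separation gives (b). The others say that, given $(Z,S)$, each term of the list $X,U_1,\dots,U_{k+1}$ is independent of the later terms taken jointly, which is (a).

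For (c), we check that $V(x,m)$ is a function of $(x,m,\widetilde V)$ whenever $V\notin\De(X)$ or $V\in D$. In the first case $V(x,m)=V=\widetilde V$. In the second, $V(x,m)$ is computed from $x$, $m$, $\epsilon_V$ and the $W(x,m)$ for $W\in\Pa(V)\setminus(X\cup M)$. Each such $W$ falls under one of the two cases by (D2), and $\widetilde V$ contains $\epsilon_V$ and $\widetilde W$, so induction applies. By (D2) again, the two cases cover $M\cup Y$. \hfill$\square$

\subsection{Proof of Theorems \ref{thm:med} and \ref{thm:pse}}

Fix values $a_1,\dots,a_{k+1}$ of $X$. Define recursively $M_i^*=M_i(a_i,M^*_{<i})$, and write $Y^*=M^*_{k+1}$ and $m_{k+1}=y$. Let $B_i\subseteq X\cup M_{<i}$ contain every variable whose assigned value affects $M_i(x,m_{<i})$, and let $b_i$ be the value of $B_i$ in $(a_i,m_{<i})$.

Write $q_z=p(\,\cdot\mid z,S=1)$. By Lemma \ref{lem:records}(c), $M_i(a_i,m_{<i})$ is a function of $U_i$, while $M^*_{<i}$ and the observed $B_i$ are functions of $(X,U_1,\dots,U_{i-1})$. By Lemma \ref{lem:records}(a), the first variable is independent of the other two under $q_z$. It equals $M_i^*$ when $M^*_{<i}=m_{<i}$, and it equals $M_i$ when $B_i=b_i$. Hence
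\begin{equation}\label{eq:swap}
q_z(M_i^*=m_i\mid M^*_{<i}=m_{<i})=q_z\big(M_i(a_i,m_{<i})=m_i\big)=q_z(M_i=m_i\mid B_i=b_i).
\end{equation}
Since $Y^*$ is a function of $(U_1,\dots,U_{k+1})$, Lemma \ref{lem:records}(b) gives the first equality below. The second is the law of total probability, and the third is the chain rule with (\ref{eq:swap}):
\begin{equation}\label{eq:main}
\begin{aligned}
p(Y^*=y)&=\sum_{z^T}p(Y^*=y\mid z^T,S=1)\,p(z^T)=\sum_z w(z)\,q_z(Y^*=y)\\
&=\sum_{z,m}w(z)\prod_{i=1}^{k+1}p(m_i\mid b_i,z,S=1).
\end{aligned}
\end{equation}

For Theorem \ref{thm:med}, take $k=1$, $(a_1,a_2)=(x',x)$, $B_1=X$ and $B_2=X\cup M$. Then $Y^*=Y(x,M(x'))$, and taking the mean in (\ref{eq:main}) gives (\ref{eq:med}).\footnote{The mediator in Theorem \ref{thm:med} may also be a set of vertices, treated as one block $M_1$. Solving $m_V=V(x,m)$ for $V\in M$ in topological order expresses $M(x)$ as a function of $(x,U_1)$, and nothing else changes.}

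For Theorem \ref{thm:pse}, take $M=D\setminus Y$. No vertex of $Y$ is a parent of a mediator $M_i$, since by (D3) that edge would be an open path in $G_i$. So by (D2), the parents of a mediator outside $X\cup M$ are not descendants of $X$, and neither are the parents of $Y$ outside $X\cup M\cup Y$. These parents keep their observed values. We may therefore take $B_i=\Pa(M_i)\cap(X\cup M)$ for $i\le k$, and $B_{k+1}=(\Pa(Y)\cap X)\cup M$. Choose $a_i$ to agree with $x^\pi_i$ and $a_{k+1}$ to agree with $x^\pi_Y$. The recursion for $Y^*$ is then the one defining $Y(\pi,x,x')$, and (\ref{eq:main}) is (\ref{eq:pse}). \hfill$\square$

\medskip
The only property of $G_1,\dots,G_k$ used, besides the assumed separations, was (D3). This proves Corollary \ref{cor:weak}. The case $k=0$ of (\ref{eq:main}) is the adjustment formula of \citet{correa2018}.

For continuous variables the lemmas are unchanged and sums become integrals. Equation (\ref{eq:swap}) is then the fact that, for independent $A$ and $U$, the law of $g(a,U)$ is a version of the conditional law of $g(A,U)$ given $A=a$. Positivity means that each conditional law is integrated against a measure that is absolutely continuous with respect to the law of its conditioning variables given $S=1$, so the choice of version does not matter.

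\end{document}
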